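# Rigidity of Regularized Large Neighborhood Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized large neighborhood search (RLNS) samples combinatorial solutions by repeatedly solving regularized local subproblems. Vivier-Ardisson et al. (2026) showed that Shannon's entropy is the only separable Legendre-type regularizer for which RLNS is exact on all feasible sets and under all irreducible variable selection schemes. We remove the separability and Legendre assumptions, and require exactness on only one feasible set, under one arbitrary scheme. If RLNS is exact for all score vectors, then it is a block Gibbs sampler, and we describe every regularizer for which this happens. For linear scores on binary sets, a single nontrivial instance already forces a separable regularizer to be Shannon's entropy. For a broad class of sets and schemes, every exact regularizer reproduces entropic RLNS. Finally, we characterize the binary instances on which Gaussian perturbed LNS gives asymptotically unbiased gradients. On all other irreducible instances, it is biased for almost every objective.

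## 1 Introduction

A combinatorial layer maps a vector $\theta\in\mathbb R^d$ to a maximizer of $\langle\theta,y\rangle$ over a finite set $\mathcal Y\subset\mathbb R^d$. To train through it, one replaces the maximizer by the distribution

$$
\operatorname*{arg\,max}_{q\in\triangle^{\mathcal Y}}\ \langle s_\theta,q\rangle-\Omega(q),\qquad s_\theta\triangleq(\langle\theta,y\rangle)_{y\in\mathcal Y},\tag{1}
$$

where $\Omega$ is a convex regularizer. This distribution is usually intractable. RLNS (Vivier-Ardisson et al., 2026) approximates it with a Markov chain that freezes some coordinates and samples from the solution of (1) over the remaining ones.

The chain has (1) as its stationary distribution when $\Omega=-\gamma H$, where $H$ is Shannon's entropy. Proposition 2 of that paper gives a converse: no other normalized separable Legendre-type regularizer is exact for all feasible sets, objectives and irreducible schemes.

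This leaves two questions. The first concerns non-separable regularizers, which include the perturbation-based ones used with MAP oracles. The second is whether another regularizer can be exact for the particular set and scheme at hand. The existing proof selects a scheme whose transition graph is a path, so that stationarity implies detailed balance. Typical schemes have cycles, and the errors of different local updates could then cancel.

We address both questions (Table 1). Our contributions are as follows.

- In Section 3.2, we prove that exactness for all scores under any one scheme forces every update to be an exact conditional, and we classify the exact regularizers.
- In Section 3.3, we treat linear scores on binary sets. We cover separable regularizers under every scheme, and arbitrary regularizers under resolving schemes.
- In Section 4, we characterize unbiasedness of perturbed LNS with independent light-tailed noise.
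- In Section 5, we apply these results to standard problems. We also show that errors can cancel outside our hypotheses.

Notation is collected at the start of the appendix.

**Table 1.** Consequences of exactness. Each of our results assumes it for one fixed instance only.

| | Regularizer | Instance | Scores | Conclusion |
|---|---|---|---|---|
| Vivier-Ardisson et al. | Separable, Legendre | All sets and schemes | Linear | Shannon |
| Theorem 1 | Arbitrary | Any one | All | Nested regularizer |
| Proposition 2 | Separable | Binary, nontrivial | Linear | Shannon |
| Proposition 3 | Arbitrary | Binary, non-product, resolving | Linear | Entropic RLNS |
| Proposition 4 | Light-tailed noise | Binary | Linear | Decoupled scheme |

## 2 Background and related work

**Smoothed maxima.** A *regularizer* is a lower semicontinuous, strictly convex function $\Omega:\triangle^{\mathcal Y}\to\mathbb R$ that vanishes at the Dirac distributions. This is the normalization of Vivier-Ardisson et al. For nonempty $B\subseteq\mathcal Y$, we view $\triangle^B$ as a face of $\triangle^{\mathcal Y}$ and set

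$$
F_B(s)\triangleq\max_{q\in\triangle^B}\ \langle s,q\rangle-\Omega(q),\qquad s\in\mathbb R^B.
$$

The function $F_B$ is convex and $C^1$, and its gradient $p_B(s)$ is the unique maximizer. We often omit $s$ and write $p_B(y)$ and $p_B(N)$ for the masses of a point and a set. These masses may vanish.

**Characterizations of entropy.** Consistency under conditioning is the choice axiom of Luce (1959). It singles out Gumbel noise among i.i.d. random utility models (Yellott, 1977), and entropy among additive perturbations (Fudenberg et al., 2015). Pitis (2026) gives a related axiomatization of entropy-regularized policies. These works assume consistency, whereas we must derive it from stationarity.

**Nested models.** Nested logit models are studied by McFadden (1978) and axiomatized by Kovach and Tserenjigmid (2022). Gorman (1968) showed that overlapping separable sets of variables lead to additive representations arranged in a tree. Our passage from consistent updates to a tree is a version of his argument. The new part of Theorem 1 is the passage from stationarity to consistent updates.

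**Incompatible conditionals.** A Gibbs-type chain built from incompatible conditionals still has a stationary distribution (Heckerman et al., 2000; Muré, 2017). Valkanova (2024) relates reversibility of Markov choice models to Luce's rule. We do not assume reversibility. We use instead the fact that the target and the updates are gradients of the functions $F_B$.

## 3 Exactness under a single scheme

### 3.1 Framework

A *scheme* is a distribution $\nu$ on frozen sets $S\subseteq[d]$. Each $S$ in its support partitions $\mathcal Y$ into *neighborhoods*, the classes of solutions that agree on $S$. RLNS draws $S\sim\nu$ independently of its state. It then samples from $p_N(s)$, where $N$ is the class of the current solution.

Let $\nu_N$ be the probability that $N$ is a class of $S$. A distribution $\pi$ is invariant if and only if

$$
\sum_{N\ni y}\nu_N\big(\pi(N)\,p_N(y)-\pi(y)\big)=0\qquad\text{for all }y.\tag{2}
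$$

**Definition 1 (Exactness).** RLNS is *exact at $s$* if $p_{\mathcal Y}(s)$ is invariant. It is *block Gibbs at $s$* if $p_{\mathcal Y}(y)=p_{\mathcal Y}(N)\,p_N(y)$ for every neighborhood $N$ and every $y\in N$.

For an ergodic chain, this is the notion of exactness used by Vivier-Ardisson et al. It asks that the sum in (2) vanish. The block Gibbs property asks that each term vanish.

### 3.2 Arbitrary scores and nested regularizers

We first let $s$ range over $\mathbb R^{\mathcal Y}$. For affinely independent sets, such as one-hot vectors, this is the same as letting $\theta$ range over $\mathbb R^d$. The normalization of $\Omega$ is harmless here, since adding a linear function to $\Omega$ only translates the scores.

The main analytic step concerns three solutions.

**Proposition 1 (Three-point rigidity).** *Let $|B|=3$. Give nonnegative weights to the three pairs in $B$, at least two of them positive. If $\pi=p_B(s)$ satisfies (2) for all $s\in\mathbb R^B$, then $\Omega=-\gamma H$ on $\triangle^B$ for some $\gamma>0$.*

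The proof is in Appendix B.1. When all three weights are positive, a stationary current could circulate around the triangle. We exclude it by reading (2) as a pair of transport equations for $F_B$, and rescaling them as one solution becomes dominant.

Two sets *overlap* if they intersect and neither contains the other. A *tree* is a family of pairwise non-overlapping nonempty subsets of $\mathcal Y$ that includes $\mathcal Y$ and all singletons. The *children* of a node are the maximal nodes strictly inside it.

**Definition 2 (Nested regularizer).** A regularizer is *nested* along a tree $\mathcal T$ if

$$
\Omega(q)=\sum_{B\in\mathcal T,\ |B|\ge2}q(B)\;\Omega_B\Big(\big(q(A)/q(B)\big)_{A\text{ child of }B}\Big),
$$

where each $\Omega_B$ is a regularizer on the children of $B$. A node is *entropic* if $\Omega_B=-\gamma_BH$ for some $\gamma_B>0$. The representation is *adapted* to $\nu$ if every neighborhood is either a node or a union of children of an entropic node.

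**Theorem 1 (Classification of exact regularizers).** *For any finite set $\mathcal Y\subset\mathbb R^d$, any scheme $\nu$ and any regularizer $\Omega$, the following are equivalent:*

1. *RLNS is exact at every $s\in\mathbb R^{\mathcal Y}$.*
2. *RLNS is block Gibbs at every $s\in\mathbb R^{\mathcal Y}$.*
3. *$\Omega$ has a nested representation adapted to $\nu$.*

We prove this in Appendix B.3. It identifies the schemes under which Shannon's entropy is the only solution. Call $B$ a *nest* if $1<|B|<|\mathcal Y|$ and no neighborhood overlaps $B$.

**Corollary 1 (Uniqueness without separability).** *Let $|\mathcal Y|\ge3$. The functions $-\gamma H$, $\gamma>0$, are the only regularizers exact at all scores if and only if $\nu$ has no nest.*

For example, take one-hot vectors and a uniformly random free set of size $k$, with $2\le k\le d-1$. Every set of $k$ solutions is a neighborhood, so there is no nest.

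### 3.3 Linear scores on binary sets

From now on, $\mathcal Y\subseteq\{0,1\}^d$, and we only consider the scores $s_\theta$. They form a space of dimension at most $d$, although $|\mathcal Y|$ may be exponential in $d$.

We call $\Omega$ *separable* if $\Omega(q)=\sum_y\omega(q_y)$, where $\omega$ is continuous and strictly convex on $[0,1]$ and $\omega(0)=\omega(1)=0$.

**Proposition 2 (One instance suffices).** *Suppose that some neighborhood satisfies $1<|N|<|\mathcal Y|$. A separable regularizer is exact at every $s_\theta$ if and only if it equals $-\gamma H$ for some $\gamma>0$.*

The proof is in Appendix B.4. The hypothesis on $N$ is necessary, since otherwise every regularizer is exact.

For general regularizers, we use the geometry of $\mathcal Y$. A *face* is the set of maximizers over $\mathcal Y$ of a linear function. Every neighborhood is a face. The *traces* on a set $G$ are the nonempty sets $N\cap G$, where $N$ is a neighborhood. A trace is *proper* if it differs from $G$.

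We call $\mathcal Y$ a *product* if $\mathcal Y=\mathcal Y_I\times\mathcal Y_{I^c}$ for some $I\subseteq[d]$, and both coordinate projections have at least two points.

**Definition 3 (Resolving scheme).** The scheme $\nu$ *resolves* $\mathcal Y$ if one of the following holds:

- **(R1)** Every two-dimensional face is connected by its proper traces.
- **(R2)** $\mathcal Y$ is down-closed, and for all $i\ne j$ some $S\in\operatorname{supp}\nu$ contains $j$ but not $i$.

**Proposition 3 (Exactness forces Gibbs distributions).** *Suppose that $|\mathcal Y|\ge3$, that $\mathcal Y$ is not a product, and that $\nu$ resolves $\mathcal Y$. A regularizer is exact at every $s_\theta$ if and only if there is $\gamma>0$ such that*

$$
p_G(s_\theta)(y)\propto\exp(\langle\theta,y\rangle/\gamma),\qquad y\in G,
$$

*for all $\theta$, whenever $G$ is $\mathcal Y$ or a neighborhood.*

The proof is in Appendix B.5. Thus the target and all updates coincide with those of entropic RLNS at a single temperature.

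## 4 Learning with perturbed LNS

The gradient of the Fenchel–Young loss depends on $p_{\mathcal Y}(s_\theta)$ only through its mean (Blondel et al., 2020). Learning with long RLNS runs therefore needs less than exactness.

**Definition 4 (Unbiasedness and decoupling).** RLNS is *unbiased at $\theta$* if some invariant distribution has the same mean as $p_{\mathcal Y}(s_\theta)$. A frozen set $S$ is *decoupled* if there is $I\subseteq[d]$ such that $\mathcal Y=\mathcal Y_I\times\mathcal Y_{I^c}$ and the neighborhoods of $S$ are the sets $\mathcal Y_I\times\{y'\}$. Trivial factors are allowed.

Perturbed LNS maximizes $\langle\theta+\varepsilon Z,y\rangle$ over the current neighborhood, with fresh noise $Z$ and $\varepsilon>0$. Its target is the law of the global perturbed maximizer. Vivier-Ardisson et al. (2026, Proposition 11) proved exactness on product spaces aligned with the scheme. We prove a converse, assuming only unbiasedness.

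**Proposition 4 (Bias of perturbed LNS).** *Let $Z$ have a positive density, with $\mathbb E\,e^{t\|Z\|}<\infty$ for every $t>0$.*

1. *If perturbed LNS is unbiased at every $\theta$, then every $S\in\operatorname{supp}\nu$ is decoupled.*
2. *If all these sets are decoupled and $Z$ has independent coordinates, then perturbed LNS is exact at every $s_\theta$.*
3. *If $Z$ is Gaussian, the scheme is irreducible, and some $S\in\operatorname{supp}\nu$ is not decoupled, then perturbed LNS is biased for Lebesgue-almost every $\theta$.*

The proof is in Appendix B.6. A tail condition is needed: i.i.d. Gumbel noise on one-hot vectors gives Shannon's entropy, which is exact under every scheme.

## 5 Examples

**Independent masks.** Suppose that each coordinate is frozen independently, with a probability in $(0,1)$. Then (R1) holds for every binary set. Indeed, every two-dimensional face is a triangle or a parallelogram (Appendix A.2). On a triangle, freezing one nonconstant coordinate isolates one vertex, and at least two vertices can be isolated in this way. On a parallelogram, every edge is obtained by freezing one coordinate.

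**$\kappa$-hot vectors.** Let $1\le\kappa\le d-1$, and free a uniformly random set of $k$ coordinates, with $2\le k\le d-1$. The feasible set is not a product. Its edges exchange two coordinates, and a mask can free these two while freezing any third one. Hence (R1) holds, and Propositions 2 and 3 apply. By Proposition 4, Gaussian perturbed LNS is biased for almost every $\theta$.

**Packing problems.** Consider independent sets of a connected graph on $d\ge2$ vertices. Uniformly random free sets of any size $1\le k\le d-1$ satisfy (R2), and Proposition 3 applies.

In generalized assignment, suppose that one uniformly random bin is freed at each step, and that some item fits in two bins. Its assignment variable for one of them varies in some neighborhoods of that bin and is constant in others. The scheme is therefore not decoupled, and Gaussian perturbed LNS is biased for almost every $\theta$.

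**Cancellation of errors.** With linear scores, an arbitrary scheme and an arbitrary regularizer, exactness no longer implies the block Gibbs property.

**Proposition 5 (Exactness without Gibbs updates).** *There exist a down-closed binary set that is not a product, an irreducible scheme and a regularizer for which RLNS is exact at every $s_\theta$ and block Gibbs at none.*

The construction is in Appendix B.7. Hence Theorem 1 does not extend to linear scores as stated, and Proposition 3 needs a hypothesis on the scheme.

## Conclusion

With arbitrary scores, exact RLNS is always a block Gibbs sampler, and a regularizer on three or more solutions can depart from Shannon's entropy only through nests. With linear scores on binary sets, similar rigidity holds for separable regularizers, resolving schemes and light-tailed perturbations. In particular, retuning the temperature or the positive selection probabilities cannot remove the bias of Gaussian perturbed LNS.

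**Future work.** A full classification for linear scores and non-resolving schemes remains open. It must account for the cancellations in Proposition 5.

**Limitations.** Our results decide whether the bias vanishes, but give no lower bound on its size. They concern schemes that do not depend on the current solution.

## Notation

- $\triangle^B$ is the simplex of distributions on $B$, and $H(q)=-\sum_yq_y\log q_y$. A term of the form $q(B)\,\Omega(\cdot)$ is zero when $q(B)=0$.
- We write $B\cup y$ and $B\setminus y$ for $B\cup\{y\}$ and $B\setminus\{y\}$.
- A *weighted family* on $B$ is a family of nonempty subsets $N$, called members, with weights $\nu_N>0$. Its *trace* on a subset consists of the nonempty intersections, with the weights of equal intersections added.
- A family *connects* $B$ if the graph joining any two points of a common member is connected.
- A nonnegative measure on $B$ is *balanced* if it satisfies (2). The family is *exact at $s$* if $p_B(s)$ is balanced. Singletons and the member $B$ have no effect on exactness.
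- Balanced measures are the invariant measures of the chain with jump rates $\sum_{N\ni y,y'}\nu_Np_N(y')$ from $y$ to $y'$. They are unique up to scaling if some state is accessible from all states.
- A set $B$ is *$\gamma$-entropic* if $\Omega=-\gamma H$ on $\triangle^B$. Equivalently, $F_B(s)=\gamma\log\sum_{y\in B}e^{s_y/\gamma}$.

## A Restrictions and faces

### A.1 Restricting to a subset

We use throughout that $F_B(s+t\mathbf 1)=F_B(s)+t$ and $F_{\{y\}}(s)=s_y$. Also, $\Omega$ is continuous, since a finite convex function on a simplex is upper semicontinuous (Rockafellar, 1970, Theorem 10.2).

**Lemma 1 (Restriction).**

1. *Let $\emptyset\ne A\subseteq B$. If $s^n\to s$ on $A$ and $s^n\to-\infty$ on $B\setminus A$, then $F_B(s^n)\to F_A(s)$ and $p_B(s^n)\to p_A(s)$.*
2. *If a weighted family is exact at all scores, so is its trace on any nonempty subset.*
3. *If RLNS is exact at all $s_\theta$, so is the trace of its family on any face.*
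4. *If $\mathcal Y$ is binary and RLNS is unbiased at all $\theta$, then the trace on any triangular face is exact at all scores.*

*Proof.* (1) The function $\Omega$ is bounded and $F_B(s^n)\ge F_A(s^n)$, so the mass of $B\setminus A$ tends to zero. Along any subsequence with $p_B(s^n)\to q$, we have $q\in\triangle^A$ and

$$
F_A(s)\le\liminf F_B(s^n)\le\limsup F_B(s^n)\le\langle s,q\rangle-\Omega(q).
$$

Thus $q=p_A(s)$ and equality holds throughout.

(2) Send the scores outside the subset to $-\infty$ in (2).

(3) Let $w$ expose the face $G$. Use the scores $s_{\theta+tw}-t\max_y\langle w,y\rangle\mathbf 1$ and let $t\to\infty$.

(4) With the same $w$, choose an invariant distribution with the correct mean at $\theta+tw$. Any cluster point as $t\to\infty$ has the mean of $p_G(s_\theta)$, so it is supported on $G$. By affine independence, it equals $p_G(s_\theta)$. Now pass to the limit in (2). Every score vector on a triangle is linear up to a constant. ∎

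### A.2 Two-dimensional faces of binary sets

An affine plane projects injectively onto some two coordinates. A two-dimensional face of a binary set is therefore a triangle or a parallelogram $\{y,y+a,y+b,y+a+b\}$. In the latter case, $a$ and $b$ have disjoint supports. A frozen set either leaves the parallelogram whole, or divides it into singletons, into its two $a$-edges, or into its two $b$-edges. In particular, opposite edges have equal trace weights.

**Lemma 2 (Opposite edges).** *Suppose that RLNS is exact at all $s_\theta$, and that the $a$-edges of a parallelogram face are traces. Then*

$$
F_{\{y,y+b\}}(0,t)=F_{\{y+a,y+a+b\}}(0,t)\qquad\text{for all }t.
$$

*Proof.* Let $F(x,t)$ be the smoothed maximum on the face at scores $(0,x,t,x+t)$. Let $A_0(x)$ and $A_1(x)$ be those of the $a$-edges through $y$ and $y+b$, at scores $(0,x)$.

By Lemma 1, we may add the balance equations on the face at $y+a$ and $y+a+b$. The $b$-edge terms cancel, leaving

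$$
\partial_xF=(1-\partial_tF)A_0'+(\partial_tF)A_1'.
$$

Hence $F\big(x,\,t-A_1(x)+A_0(x)\big)-A_0(x)$ does not depend on $x$. We have $A_i(x)\to0$ as $x\to-\infty$ and $A_i(x)-x\to0$ as $x\to+\infty$. By Lemma 1, the two limits of this expression are the two sides of the claim. ∎

The next lemma is an edge version of the theorem that Minkowski decompositions of 0/1-polytopes come from products (Higashitani et al., 2026). Propagation through faces goes back to Shephard (1963). We include a proof.

**Lemma 3 (Product criterion).** *Let $\mathcal E$ be a set of edges of a binary set $\mathcal Y$. Suppose that each triangular face has all or none of its edges in $\mathcal E$, and that opposite edges of each parallelogram face are both in $\mathcal E$ or both outside it. Then $\mathcal Y=\mathcal Y_I\times\mathcal Y_{I^c}$ for some $I$, with the edges in $\mathcal E$ supported in $I$ and all others supported in $I^c$.*

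*Proof.* The cycle space of the graph of a polytope is generated by the boundaries of its two-dimensional faces. There is thus a map $\phi:\mathcal Y\to\mathbb R^d$ whose increment along an edge $yy'$ is $y'-y$ for edges in $\mathcal E$, and zero otherwise.

Fix a coordinate $i$. Each nonempty set $\{y_i=c\}$ is a face and has a connected graph, so $\phi_i$ is constant on it. The edges that change coordinate $i$ are therefore all in $\mathcal E$ or all outside it. Let $I$ be the union of the supports of the edges in $\mathcal E$.

Given $y,y'\in\mathcal Y$, let $z$ maximize the linear function with coefficients $w=(2y_I-\mathbf 1,\,2y'_{I^c}-\mathbf 1)$. Every edge is supported in $I$ or in $I^c$, so no edge at $z$ increases $\langle w_I,\cdot\rangle$. Thus $z$ maximizes this function over $\mathcal Y$, which gives $z_I=y_I$. Likewise $z_{I^c}=y'_{I^c}$. ∎

**Lemma 4 (Dichotomy).** *For a binary set and a frozen set $S$, either $S$ is decoupled, or one of its neighborhoods meets a triangular face in exactly two points.*

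*Proof.* Let $\mathcal E$ consist of the edges whose supports avoid $S$. Opposite edges of a parallelogram have the same support. A triangle with two edges in $\mathcal E$ has all three in $\mathcal E$. If some triangle has exactly one, the second alternative holds.

Otherwise Lemma 3 applies. The neighborhoods of $S$ are faces, so they are the connected components of $(\mathcal Y,\mathcal E)$. These are the sets $\mathcal Y_I\times\{y'\}$. ∎

## B Proofs

### B.1 Proof of Proposition 1 (Three-point rigidity)

Let $B=\{1,2,3\}$, and let $\alpha,\beta,\kappa$ be the weights of $\{1,3\},\{2,3\},\{1,2\}$. Set

$$
F(u,v)=F_B(u,v,0),\quad\Phi(u)=F_{\{1,3\}}(u,0),\quad\Psi(v)=F_{\{2,3\}}(v,0),\quad\Lambda(x)=F_{\{1,2\}}(x,0).
$$

Write $\pi_1=\partial_uF$, $\pi_2=\partial_vF$, $f=\Phi'$, $g=\Psi'$ and $h=\Lambda'$. By Lemma 1, the functions $f,g,h$ are continuous and nondecreasing, with limits $0$ and $1$, and $\Phi,\Psi,\Lambda$ tend to zero at $-\infty$. Also $F\ge\max(\Phi,\Psi)\ge0$, and $F\to0$ as $u,v\to-\infty$.

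With $f=f(u)$, $g=g(v)$ and $h=h(u-v)$, balance at $1$ and at $2$ reads

$$
\alpha\big((1-\pi_2)f-\pi_1\big)+\kappa\big((\pi_1+\pi_2)h-\pi_1\big)=0,\tag{3}
$$

$$
\beta\big((1-\pi_1)g-\pi_2\big)-\kappa\big((\pi_1+\pi_2)h-\pi_1\big)=0.\tag{4}
$$

We will use that *a pair with exponential odds is entropic*. Indeed, if $h/(1-h)=ce^{x/\gamma}$, then $\Lambda(x)=\gamma\log(1+ce^{x/\gamma})$. Since $\Lambda(x)-x\to0$ as $x\to+\infty$, we get $c=1$.

**The path case.** Suppose that one weight is zero, and relabel so that $\kappa=0$. On the nonempty open intervals $\{0<f<1\}$ and $\{0<g<1\}$, put $\varphi=f/(1-f)$ and $\psi=g/(1-g)$. Equations (3) and (4) give

$$
\pi_1=\frac{\varphi}{1+\varphi+\psi},\qquad\pi_2=\frac{\psi}{1+\varphi+\psi}.
$$

Compute the mixed increment of $F$ over $[u_0,u_1]\times[v_0,v_1]$ in two ways. With $\varphi_i=\varphi(u_i)$ and $\psi_i=\psi(v_i)$, we obtain

$$
(\psi_1-\psi_0)\int_{u_0}^{u_1}\frac{\varphi\,du}{(1+\varphi+\psi_0)(1+\varphi+\psi_1)}
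=(\varphi_1-\varphi_0)\int_{v_0}^{v_1}\frac{\psi\,dv}{(1+\varphi_0+\psi)(1+\varphi_1+\psi)}.
$$

Dividing by $u_1-u_0$ and letting $u_1\to u_0$ shows that $\varphi$ is differentiable. Then dividing by $v_1-v_0$ and letting $v_1\to v_0$ shows that $\psi$ is differentiable and that $\varphi\psi'=\varphi'\psi$.

Hence $\varphi'/\varphi$ and $\psi'/\psi$ equal one constant. Both functions are nondecreasing with range $(0,\infty)$, so this constant is some $1/\gamma>0$ and both intervals are $\mathbb R$. The two pairs are thus $\gamma$-entropic, and $p_B$ is the softmax at temperature $\gamma$. Since $F\to0$ at $(-\infty,-\infty)$, the set $B$ is $\gamma$-entropic.

From now on, $\alpha,\beta,\kappa>0$.

**1: Approximate additivity.** Define

$$
E=\Phi(u)+\Psi(v)-F(u,v),\qquad R(u,v)=\big(f(u)+g(v)\big)\big(\Phi(u)+\Psi(v)\big),
$$

and let $K=\max(\alpha/\beta,\beta/\alpha)$. Adding (3) and (4) gives $\pi_2\le K(f+g)$ and

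$$
0\le\alpha\,\partial_uE+\beta\,\partial_vE=\alpha f\pi_2+\beta g\pi_1\le K(f+g)(\alpha\pi_1+\beta\pi_2).
$$

Integrate along the ray $(u+\alpha t,v+\beta t)$, $t\le0$. On this ray, $f+g$ is nondecreasing, and $E$ and $F$ tend to zero at $-\infty$. We get $0\le E\le K(f+g)F$, and therefore

$$
0\le E\le KR.\tag{5}
$$

**2: An estimate along characteristics.** Let $\lambda=\kappa/(\alpha+\kappa)\in(0,1)$. For $\tau\in\mathbb R$, consider the curve

$$
u(x)=\tau+x-\lambda\Lambda(x),\qquad v(x)=\tau-\lambda\Lambda(x).
$$

These curves cover the plane and are diagonal translates of each other. Along them, $u-v=x$, $u'=1-\lambda h\in[1-\lambda,1]$ and $v'=-\lambda h\le0$. Equation (3) gives

$$
\frac{dF}{dx}=(1-\lambda)(1-\pi_2)f,\qquad
\frac{dE}{dx}=\lambda\big(f(1-h)-gh\big)+(1-\lambda)\pi_2f.\tag{6}
$$

Consider an arc from $(u_0,v_0)$ to $(u_1,v_1)$, with parameters $x_0<x_1$. On it, $u\le u_1$ and $v\le v_0$. By (5), the increment of $E$ is at most $KR(u_1,v_0)$ in absolute value. Moreover,

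$$
\int_{x_0}^{x_1}(1-\lambda)\pi_2f\,dx\le K\big(f(u_1)+g(v_0)\big)\int_{u_0}^{u_1}f\,du\le KR(u_1,v_0).
$$

Consequently,

$$
\lambda\left|\int_{x_0}^{x_1}\big(f(1-h)-gh\big)\,dx\right|\le2KR(u_1,v_0).\tag{7}
$$

Note also that $\lambda\int_{x_0}^{x_1}gh\,dx=\Psi(v_0)-\Psi(v_1)$.

**3: Positivity.** Suppose that $f$ has a zero, and let $u^*$ be the largest one.

Assume first that $g>0$ everywhere. Fix $x_0<x_1$ with $\lambda(\Lambda(x_1)-\Lambda(x_0))=1$. For all sufficiently negative $t$, the arc with $v_0=t$ lies in $\{u\le u^*\}$. Then (7) gives

$$
\Psi(t)-\Psi(t-1)\le2Kg(t)\Psi(t).
$$

In particular, $\Psi(t-1)\ge\Psi(t)/2$ for sufficiently negative $t$. Integrating the displayed inequality from $-\infty$ yields

$$
\Psi(t)/2\le\int_{t-1}^t\Psi\le K\Psi(t)^2.
$$

This contradicts $0<\Psi(t)\to0$.

So $g$ also has a largest zero $v^*$, and $F(u^*,v^*)=0$ by (5). After exchanging the labels $1$ and $2$ if necessary, $h(u^*-v^*)>0$. Follow the curve through $(u^*,v^*)$ backwards. There $u<u^*$, so $F$ remains zero by (6). But $v>v^*$, so $F\ge\Psi(v)>0$, a contradiction.

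Thus $f>0$ everywhere. Permuting the labels shows that $f,g,h$ take values in $(0,1)$.

**4: The tails decay at most exponentially.** Let $M(t)=\Phi(t)+\Psi(t)$ and $m=M'=f+g$. Take the arc that starts at $(t,t)$ and ends where $u_1=t+1$. Its parameters $x_0=0$ and $x_1$ do not depend on $t$. Since $u'\le1$, inequality (7) gives

$$
\lambda\big(1-h(x_1)\big)\big(\Phi(t+1)-\Phi(t)\big)\le\Psi(t)+2K\,m(t+1)M(t+1).
$$

Add the analogous inequality with the labels $1$ and $2$ exchanged. For a constant $C$, we obtain

$$
M(t+1)\le CM(t)+C\,m(t+1)M(t+1).
$$

Since $m\to0$ at $-\infty$, we have $M(t+1)\le2CM(t)$ for all sufficiently negative $t$. It follows that, for each $L>0$,

$$
\liminf_{t\to-\infty}\frac{m(t+L)}{m(t-L)}<\infty.\tag{8}
$$

Otherwise, integration would give $M(t+L)/M(t-L)\to\infty$.

**5: Rescaling.** We use a selection argument familiar from regular variation (Bingham et al., 1987). Fix $L$, and choose $t_n\to-\infty$ along which the ratio in (8) is at most a constant $C_L$. On $[-L,L]$, define

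$$
f_n(u)=\frac{f(t_n+u)}{m(t_n-L)},\qquad g_n(u)=\frac{g(t_n+u)}{m(t_n-L)}.
$$

These functions are nonnegative and nondecreasing, with $1\le f_n+g_n\le C_L$. By Helly's selection theorem, a subsequence converges pointwise to monotone functions $f_*,g_*$.

Take an arc in $(-L,L)^2$, translate it by $(t_n,t_n)$, and divide (7) by $m(t_n-L)$. The right side is at most $2KC_LM(t_n+L)$, which tends to zero. By dominated convergence,

$$
\int\big(f_*(u)(1-h)-g_*(v)h\big)\,dx=0
$$

on every such arc.

Let $D\subseteq(-L,L)$ be the dense set of common continuity points of $f_*$ and $g_*$. Shrinking the arcs gives

$$
f_*(u)\big(1-h(u-v)\big)=g_*(v)\,h(u-v)\qquad(u,v\in D).
$$

Taking $u=v$ and using $f_*+g_*\ge1$ shows that both functions are positive on $D$. So $\ell=\log(h/(1-h))$ satisfies

$$
\ell(u-v)=\log f_*(u)-\log g_*(v)\qquad(u,v\in D).\tag{9}
$$

It follows that $\ell(u-v)+\ell(u'-v')=\ell(u-v')+\ell(u'-v)$ on $D^4$, and on $(-L,L)^4$ by continuity. Take $u'=v'=0$. Since $L$ is arbitrary, $\ell-\ell(0)$ is additive and continuous, hence linear. The pair $\{1,2\}$ is therefore entropic, at some temperature $\gamma_{12}$.

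By symmetry, the other pairs are entropic, at temperatures $\gamma_{13}$ and $\gamma_{23}$. The definition of $f_*$ then gives $f_*(u)/f_*(u')=e^{(u-u')/\gamma_{13}}$ on $D$. Comparison with (9) yields $\gamma_{13}=\gamma_{12}$, and likewise $\gamma_{23}=\gamma_{12}$.

The chain is thus irreducible and reversible with respect to the softmax at this temperature. So $p_B$ is this softmax, and $B$ is entropic as in the path case. ∎

### B.2 Modules and splittings

A nonempty set $N\subseteq B$ is a *module* of $B$ if $p_B(y)=p_B(N)p_N(y)$ for all $y\in N$ and all scores. A module of a module is a module. By Lemma 1, a nonempty trace of a module on a subset is a module of that subset.

**Lemma 5 (Substitution).** *For $y\in N\subseteq B$, the following are equivalent:*

1. *$N$ is a module of $B$.*
2. *$F_B(s)=F_{(B\setminus N)\cup y}\big(s_{B\setminus N},F_N(s_N)\big)$ for all $s$, where the last argument is the score of $y$.*
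3. *$\Omega(q)=\Omega(\bar q)+q(N)\,\Omega(q(\cdot\mid N))$ on $\triangle^B$, where $\bar q$ moves the mass of $N$ to $y$.*

*Proof.* Assume (1), and fix $s_{B\setminus N}$ and $t$. The function

$$
u\longmapsto F_B\big(s_{B\setminus N},\,u+(t-F_N(u))\mathbf 1\big),\qquad u\in\mathbb R^N,
$$

has gradient $p_B|_N-p_B(N)p_N=0$. To find its constant value, set $u_y=0$ and send the other coordinates to $-\infty$. Taking $u=s_N$ and $t=F_N(s_N)$ then gives (2). Differentiating (2) gives (1).

Both sides of (3) are continuous convex functions on $\triangle^B$. Their conjugates are the two sides of (2), as one sees by maximizing first over $q(\cdot\mid N)$. The Fenchel–Moreau theorem gives the remaining equivalence. ∎

Given $\gamma>0$, write $W_A=\exp(F_A/\gamma)$ and $W_\emptyset=0$. A *splitting* of $B$ at temperature $\gamma$ is a partition into at least two blocks $A$ such that $W_B=\sum_AW_A$ for all scores. Differentiation and Lemma 1 give

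$$
p_B=\sum_A\frac{W_A}{W_B}\,p_A,\qquad W_{B'}=\sum_AW_{A\cap B'}\quad(B'\subseteq B).\tag{10}
$$

In particular, every nonempty union of blocks is a module.

Any two splittings of $B$ separate some common pair of points. This pair is entropic at both temperatures, so the temperatures agree. By (10), the common refinement is again a splitting. Thus a set that has a splitting has a finest one.

**Lemma 6 (Structure of modules).**

1. *If $M,N$ are overlapping modules of $B$, then $(M\setminus N,\,M\cap N,\,N\setminus M)$ is a splitting of $M\cup N$, and $M\cup N$ is a module of $B$.*
2. *If $B$ has a splitting, then each module lies in a block of the finest splitting or is a union of its blocks.*
3. *Fix a partition of $B$ and $\gamma>0$. Suppose that some members of a weighted family connect $B$, are unions of blocks, and satisfy $W_N=\sum_{A\subseteq N}W_A$. Then balanced measures are unique up to scaling.*
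4. *If a weighted family of modules connects $B$, then its balanced measures are the multiples of $p_B$. If moreover $|B|\ge2$ and all members are proper, then $B$ has a splitting.*

*Proof.* (1) Call the three parts $A_1,A_2,A_3$, and choose $y_i\in A_i$. The pairs $\{y_1,y_2\}$ and $\{y_2,y_3\}$ are modules of the triple. By Proposition 1, the triple is $\gamma$-entropic for some $\gamma$.

The set $A_3$ is a module of $A_3\cup y_1$, so Lemma 5 gives $W_{A_3\cup y_1}=W_{A_3}+e^{s_{y_1}/\gamma}$. Substituting $M$ at $y_1$ gives $W_{M\cup N}=W_M+W_{A_3}$. Symmetrically, $W_{M\cup N}=W_{A_1}+W_N$. Restricting this last identity to $M$ yields $W_M=W_{A_1}+W_{A_2}$, which proves the splitting.

The distributions $p_M$, $p_N$ and $p_{M\cup N}$ all give positive mass to $A_2$. A measure proportional to $p_M$ on $M$ and to $p_N$ on $N$ is therefore determined by its mass on $A_2$. Both $p_B|_{M\cup N}$ and $p_{M\cup N}$ are such measures, so $M\cup N$ is a module.

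(2) Let a module $N\ne B$ meet two blocks. Choose a two-block splitting $(U,V)$ and points $y\in N\cap U$, $y'\in N\cap V$. Substitute $N$ first at $y$ and then at $y'$, with score $t=F_N(s_N)$. By (10),

$$
W_B=W_{(U\setminus N)\cup y}(s,t)+W_{V\setminus N}=W_{U\setminus N}+W_{(V\setminus N)\cup y'}(s,t).
$$

Hence $W_{(U\setminus N)\cup y}(s,t)-W_{U\setminus N}$ does not depend on $s_{U\setminus N}$. Sending these scores to $-\infty$ shows that it equals $e^{t/\gamma}=W_N$. So $(N,B\setminus N)$ is a splitting, and the finest splitting refines it.

(3) On each of these members, $p_N=\sum_{A\subseteq N}(W_A/W_N)p_A$, with positive coefficients. Every block can therefore be reached from every state. So can every point $y$ of a block $A$ with $p_A(y)>0$.

(4) The distribution $p_B$ is balanced, and we may assume $|B|\ge2$. If $B$ is a member, apply (3) with the trivial partition.

Otherwise, take a maximal proper module $M$ of $B$. Some member $N$ meets both $M$ and its complement, and it overlaps $M$ by maximality. By (1), $M\cup N$ is a module, so it equals $B$, and $B$ has a splitting. By (2), the members that do not lie in one block of the finest splitting are unions of blocks. They connect $B$, so (3) applies. ∎

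### B.3 Proof of Theorem 1 (Classification of exact regularizers) and Corollary 1

The implication (2)⇒(1) is immediate.

**Stationarity implies consistent updates: (1)⇒(2).** We prove by induction on $|B|$ that, if a weighted family on $B$ is exact at all scores, then all its members are modules of $B$. Discard the singletons and $B$. There is nothing to prove if $|B|\le2$.

By Lemma 1 and the induction hypothesis,

$$
\text{every trace on a proper subset }B'\subset B\text{ is a module of }B'.\tag{11}
$$

*Case 1: the family does not connect $B$.* Let $C$ be a component with at least two points. Its members are modules of $C$ by (11), and $p_B|_C$ is balanced for them. By Lemma 6(4), $p_B|_C$ is a multiple of $p_C$. So $C$ is a module of $B$, and so are the members inside it.

Assume from now on that the family connects $B$. If $|B|=3$, Proposition 1 concludes. Let $|B|\ge4$. For overlapping members $M,N$, Lemma 1 and Proposition 1 show that

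$$
\text{any triple with one point in each of }M\setminus N,\ M\cap N,\ N\setminus M\text{ is entropic.}\tag{12}
$$

*Case 2: for some $z$, the set $B\setminus z$ is a member and all members containing $z$ are pairs.* Write these pairs as $\{y,z\}$, $y\in T$, with weights $\nu_y$. By (12), every triple $\{y,y',z\}$ with $y\in T$ is entropic. All these pairs are thus entropic at one temperature $\gamma$.

Use the coordinates $x_y=e^{s_y/\gamma}$. The balance equation at $z$ becomes

$$
\sum_{y\in T}c_y(x)\left(\frac{\partial F_B}{\partial x_y}-\frac{\partial F_B}{\partial x_z}\right)=0,\qquad c_y(x)=\frac{\nu_y\,x_yx_z}{x_y+x_z}.
$$

So $F_B$ is constant along the flow $\dot x_y=-c_y$ for $y\in T$, $\dot x_z=\sum_{y\in T}c_y$, with the other coordinates fixed.

This flow preserves $X=x_z+\sum_{y\in T}x_y$ and increases $x_z$. Hence $-\dot x_y/x_y\in[\nu_yx_z(0)/X,\,\nu_y]$. The flow therefore exists for all positive times, with $x_y\to0$ for $y\in T$ and $x_z\to X$. Lemma 1 gives

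$$
F_B(s)=F_{B\setminus T}\big(s_{B\setminus(T\cup z)},\,\gamma\log X\big).
$$

Differentiating shows that $p_B(y)$ is proportional to $x_y$ on $T\cup z$. Each pair $\{y,z\}$, $y\in T$, is thus a module of $B$ and contributes zero to (2). After removing these pairs, the family is still exact, and Case 1 applies.

*Case 3: the remaining families.* The maximal members connect $B$, and any two distinct ones that meet overlap. We claim that, for overlapping maximal members $M,N$,

$$
(M\cap N,\ M\setminus N)\text{ is a splitting of }M.\tag{13}
$$

Choose $y\in M\cap N$ and $z\in N\setminus M$, and let $B'=(M\setminus N)\cup\{y,z\}$.

Suppose that $B'\ne B$. By (11), the sets $(M\setminus N)\cup y$ and $\{y,z\}$ are overlapping modules of $B'$. Lemma 6(1) and (10) give

$$
W_{(M\setminus N)\cup y}=W_{M\setminus N}+e^{s_y/\gamma}.
$$

Also, $M\cap N$ is a module of $M$ by (11). Substituting it at $y$ proves (13).

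Suppose instead that $B'=B$. Then $M=B\setminus z$ and $N=\{y,z\}$. Since we are not in Case 2, some maximal member $N'\ni z$ has at least three points. It does not contain $y$, because $N$ is maximal. The previous argument applies to $(M,N')$ and gives

$$
W_M=W_{M\cap N'}+W_U,\qquad U=M\setminus N'\ni y.
$$

By (12), the temperature here is that of the pair $\{y,z\}$. If $U=\{y\}$, this is (13). Otherwise, $U$ and $\{y,z\}$ are overlapping traces on the proper subset $U\cup z$. By (11) and Lemma 6(1), $W_U=W_{U\setminus y}+W_{\{y\}}$ at the same temperature. Together with (10), this proves (13).

Every maximal member now has a splitting, and hence a temperature. By (12) and (13), overlapping maximal members have the same temperature. By connectivity, all have a common temperature $\gamma$.

Partition $B$ into classes $A$ of points that lie in the same maximal members. Taking common refinements in (13) gives $W_M=\sum_{A\subseteq M}W_A$ for each maximal $M$. Define

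$$
\pi=\frac{\sum_AW_A\,p_A}{\sum_AW_A}.
$$

This distribution is proportional to $p_M$ on each maximal member $M$. By (11), it is then proportional to $p_N$ on every member $N$. So $\pi$ is balanced, and Lemma 6(3) gives $\pi=p_B$. All members are therefore modules, which completes the induction.

**Construction of the tree: (2)⇒(3).** We build the tree from the root, maintaining that no neighborhood overlaps a node. At a node $B$ with $|B|\ge2$, consider the neighborhoods strictly inside $B$. They are modules of $B$.

- If they do not connect $B$, take their components as children, counting uncovered points as singletons. These are modules of $B$, as in Case 1.
- If they connect $B$, take the blocks of the finest splitting, which exists by Lemma 6(4). By Lemma 6(2), no neighborhood overlaps a block.

Apply Lemma 5(3) to the children one after another. On $\triangle^B$, this gives

$$
\Omega(q)=\Omega_B\big((q(A))_A\big)+\sum_Aq(A)\,\Omega\big(q(\cdot\mid A)\big),\tag{14}
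$$

where $\Omega_B$ is the restriction of $\Omega$ to one representative from each child. In the second case, $\Omega_B$ is entropic by (10). Iterating (14) gives a nested representation.

If a neighborhood is not a node, let $B$ be the smallest node containing it. It lies in no child of $B$, so $B$ is of the second kind. By Lemma 6(2), the neighborhood is a union of children. The representation is thus adapted.

**Sufficiency: (3)⇒(2).** A nested regularizer satisfies (14) at each node. Maximizing first within the children gives $p_B=\sum_Ar_Ap_A$, where $r$ maximizes $\sum_Ar_AF_A-\Omega_B(r)$. Each child is therefore a module of its parent, and every node is a module of $\mathcal Y$. At an entropic node, the children form a splitting, so their unions are modules too. ∎

**Proof of Corollary 1.** No neighborhood overlaps a node of an adapted tree. If there is no nest, this tree consists of the root and the singletons. Some neighborhood satisfies $1<|N|<|\mathcal Y|$, since otherwise every pair would be a nest. The root is therefore entropic.

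Conversely, let $B$ be a nest. Take the tree with internal nodes $\mathcal Y$ and $B$, both entropic, with $0<\gamma_B<\gamma_{\mathcal Y}$. It is adapted. Its regularizer is

$$
-\gamma_BH(q)-(\gamma_{\mathcal Y}-\gamma_B)H(\bar q),
$$

where $\bar q$ merges the points of $B$. This function is strictly convex and is not a multiple of $H$. ∎

### B.4 Proof of Proposition 2 (One instance suffices)

Shannon's entropy is exact by Theorem 1. For the converse, we first reduce the claim to the identity

$$
\omega(ur)+\omega\big(u(1-r)\big)=\omega(u)+u\big(\omega(r)+\omega(1-r)\big),\qquad u,r\in[0,1].\tag{15}
$$

This is the functional equation that Vivier-Ardisson et al. obtain on their three-point instance.

**Solving the equation.** By Lemma 5, (15) says that every pair is a module of a three-point set with regularizer $\sum_i\omega(q_i)$. By Proposition 1, this set is $\gamma$-entropic for some $\gamma$. The continuous function $\delta(t)=\omega(t)-\gamma t\log t$ then satisfies

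$$
\delta(a)+\delta(b)=-\delta(1-a-b)=\delta(a+b)\qquad(a,b\ge0,\ a+b\le1).
$$

So $\delta$ is linear, and it vanishes because $\delta(1)=0$.

**Finding a face.** Let $S\in\operatorname{supp}\nu$ have a neighborhood with $1<|N|<|\mathcal Y|$. If $S$ is not decoupled, Lemma 4 gives a triangular face on which a pair is a trace. By Lemma 1 and Appendix B.3, this pair is a module of the triangle. Lemma 5 gives (15).

If $S$ is decoupled, both factors have at least two points. The product of an edge from each is a parallelogram face $G$, whose $a$-edges, say, are traces.

**The parallelogram case.** Put $x=\langle\theta,a\rangle$. By separability, both $a$-edges have the same update distribution $(1-r,r)$, and the two $b$-edges also share an update distribution. We claim that

$$
p_G(s_\theta)=(1-r,r)\otimes(1-u,u)\qquad\text{for some }u\in[0,1].
$$

If the $b$-edges are not traces, this follows directly from (2). If they are, the chain refreshes the two binary coordinates of $G$ from fixed distributions, so its unique invariant distribution is their product.

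Every $(r,u)\in(0,1)^2$ occurs for some $\theta$. Indeed, the minimum of $\Omega$ over distributions on $G$ with a prescribed mean is a finite convex function on $\operatorname{conv}G$. At a relative interior point, take $\theta$ to be a subgradient.

Fix $u\in(0,1)$, and consider the convex functions

$$
r'\mapsto\omega(ur')+\omega\big(u(1-r')\big),\qquad r'\mapsto u\big(\omega(r')+\omega(1-r')\big).
$$

For each $r\in(0,1)$, choose a corresponding $\theta$. Optimality of $p_G$ within the $a$-edge of mass $u$ shows that $ux$ is a subgradient of the first function at $r$. Optimality of the edge update shows the same for the second.

The two functions thus have equal derivatives almost everywhere, and they differ by a constant. At $r'=0$, this constant is $\omega(u)$. This proves (15), the cases $u\in\{0,1\}$ being trivial. ∎

### B.5 Proof of Proposition 3 (Exactness forces Gibbs distributions)

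If the displayed formula holds, the updates are conditionals of the target, so RLNS is exact. Conversely, assume exactness at every $s_\theta$.

We use the following observation. Suppose that the proper traces on a face $G$ connect it, and that each has the Gibbs distribution at temperature $\gamma$. The corresponding chain is irreducible, and the Gibbs distribution on $G$ is balanced. By Lemma 1(3), it equals $p_G(s_\theta)$.

**Under (R1).** Consider the equivalence relation on edges generated by lying in a common triangular face and by being opposite in a parallelogram face. Each class satisfies the hypothesis of Lemma 3. Since $\mathcal Y$ is not a product, there is only one class. There is also a triangular face, since otherwise all edges would be parallel and $|\mathcal Y|\le2$.

Every triangular face has at least two edges among its traces. It is entropic by Lemma 1 and Proposition 1. Every parallelogram face has all four edges among its traces. By Lemma 2, if one of these edges is $\gamma$-entropic, so is the opposite one. Hence all edges are entropic at a single temperature $\gamma$.

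We now induct on the dimension of a face $G$, starting from vertices and edges. If $\dim G\ge2$, each edge of $G$ lies in a two-dimensional face of $G$. By (R1), the proper traces on $G$ connect it. They are faces of smaller dimension, so the observation applies.

**Under (R2).** Discard the coordinates that vanish on $\mathcal Y$. Call an edge $\{y,y+e_i\}$ an *$i$-flip*. If $y_j=1$, it is opposite to the $i$-flip at $y-e_j$ in a square face. All edges of this square are traces by (R2). By Lemma 2 and descent to $0$, all $i$-flips have the same smoothed maximum function.

Let $T$ be a minimal set of coordinates whose indicator is infeasible, and take distinct $i,j\in T$. With $y=\mathbf 1_{T\setminus\{i,j\}}$, the set $\{y,y+e_i,y+e_j\}$ is a triangular face. Both of its flips are traces, so it is entropic by Lemma 1 and Proposition 1. The minimal infeasible sets connect the coordinates, since otherwise $\mathcal Y$ would be a product. Hence all flips are entropic at a single temperature $\gamma$.

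Now induct on the size of the nonempty faces $G=\{y\in\mathcal Y:y_J=c\}$. These include $\mathcal Y$ and all neighborhoods. Each is connected by flips, because $\mathcal Y$ is down-closed. If $|G|\le2$, then $G$ is a point or a flip.

If $|G|\ge3$, at least two coordinates vary on $G$. By (R2), each flip in $G$ then lies in a proper trace. The proper traces are smaller faces of the same form, so the observation applies. ∎

### B.6 Proof of Proposition 4 (Bias of perturbed LNS)

Translating $\theta$, we may assume that $\mathbb EZ=0$. By Vivier-Ardisson et al. (2026, Propositions 3 and 13), perturbed LNS is RLNS for a lower semicontinuous, strictly convex $\Omega$ whose conjugate is the expected perturbed maximum. Sending scores to $-\infty$ gives, for every nonempty $B$,

$$
F_B(s)=\mathbb E\max_{y\in B}\big(s_y+\varepsilon\langle Z,y\rangle\big).
$$

In particular, $\Omega$ vanishes at the Dirac distributions.

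**1: Necessity.** Suppose that RLNS is unbiased everywhere and that some $S\in\operatorname{supp}\nu$ is not decoupled. By Lemma 4, there is a triangular face $G=\{y_1,y_2,y_3\}$ on which $\{y_1,y_2\}$ is a trace. By Lemma 1(4) and Appendix B.3, this pair is a module of $G$.

Let $\xi_i=\varepsilon\langle Z,y_i-y_3\rangle$ and

$$
c=F_{\{y_1,y_2\}}(0,0)=\tfrac12\,\mathbb E|\xi_1-\xi_2|>0.
$$

Lemma 5 gives $F_G(0,0,t)=F_{\{y_i,y_3\}}(c,t)$ for $i=1,2$. Differentiating in $t$ gives

$$
\mathbb P\big(\max(\xi_1,\xi_2)\le t\big)=\mathbb P(\xi_i+c\le t).
$$

So $\xi_1$ and $\xi_2$ have a common tail function $T(t)=\mathbb P(\xi_i>t)$. A union bound yields $T(t-c)\le2T(t)$. Hence $T(nc)\ge2^{-n}T(0)$ for all $n\in\mathbb N$, with $T(0)>0$. This contradicts the finiteness of all exponential moments.

**2: Sufficiency.** This is the product argument of Vivier-Ardisson et al. If $S$ is decoupled and the noise coordinates are independent, the two components of the global perturbed maximizer are independent. The update resamples the $I$-component from its marginal, so it preserves the target.

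**3: Gaussian noise.** The target and update probabilities are Gaussian measures of translates of fixed cones. They are real-analytic in $\theta$, and positive because every binary point is a vertex. The stationary distribution of the irreducible chain is then real-analytic, and so is the difference between the two means. By the first part, this difference is not identically zero. Its zero set therefore has Lebesgue measure zero. ∎

### B.7 Proof of Proposition 5 (Exactness without Gibbs updates)

**A regularizer on the cube.** Let $Q=\{0,1\}^3$. For $\mu\in[0,1]^3$, let $b_\mu$ be the product distribution with mean $\mu$. For $\eta\in(0,1)$, define

$$
\chi_\mu(y)=(y_1-\mu_1)(y_2-\mu_2),\qquad r_\mu(y)=1+\eta\,\chi_\mu(y)\,\frac{y_3+\mu_3}{2}.
$$

Under $b_\mu$, the function $\chi_\mu$ is orthogonal to $1,y_1,y_2$ and independent of $y_3$. Hence $\sigma_\mu=r_\mu b_\mu$ is a distribution with mean $\mu$.

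For $q\in\triangle^Q$ with mean $\mu$, set

$$
\Omega_\eta(q)=-H(q)-\sum_yq_y\log r_\mu(y)=-H(b_\mu)+D_{\mathrm{KL}}(q\,\|\,\sigma_\mu).
$$

The sum in the middle expression is smooth on the closed simplex, with Hessian $O(\eta)$ as $\eta\to0$. It vanishes at the Dirac distributions. Since $-H$ is strongly convex, $\Omega_\eta$ is a regularizer for small $\eta>0$.

Fix $\theta$, and let $\mu_i=1/(1+e^{-\theta_i})$. The last expression for $\Omega_\eta$ shows that the target is $\sigma_\mu$. On a face of the cube, the regularized distribution is $\sigma_{\mu'}$, where $\mu'$ replaces the frozen entries of $\mu$ by their frozen values.

Start from $\sigma_\mu$, and express distributions by their densities with respect to $b_\mu$. Updating $(y_1,y_2)$ gives the density $1+\eta\chi_\mu y_3$. Updating $y_3$ gives $1+\eta\chi_\mu\mu_3$. Neither equals $r_\mu$, but their average does.

**A feasible set that is not a product.** Embed $Q$ in $\{0,1\}^5$ with the last two coordinates zero, and let $\mathcal Y=Q\cup\{e_4,e_5\}$. This set is down-closed. It is not a product, because $e_4+e_j\notin\mathcal Y$ for every $j\ne4$. Define

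$$
\Omega(q)=-H\big(q(Q),q_{e_4},q_{e_5}\big)+q(Q)\,\Omega_\eta\big(q(\cdot\mid Q)\big).
$$

Both terms are convex. On any segment, the first is strictly convex if the three masses vary, and the second is strictly convex otherwise. Thus $\Omega$ is a regularizer.

Choose the free set uniformly among $\{1,2\}$, $\{3\}$, $\{1,2,3,4\}$ and $\{1,2,3,5\}$. This scheme is irreducible. The partition $(Q,\{e_4\},\{e_5\})$ is a splitting, so the last two updates preserve the target.

On $Q$, the target is a positive multiple of $\sigma_\mu$. The first two updates fix $e_4$ and $e_5$. By the computation above, their average preserves the target, while neither does so alone. RLNS is therefore exact at every $s_\theta$ and block Gibbs at none. ∎
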